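\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\Lb}{[\![}
\newcommand{\Rb}{]\!]}
\newcommand{\is}{\cdot}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal stopping beyond a random horizon:\\ prophet inequalities, semimartingales and insider arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insider observes a public filtration $\F$ together with arbitrary random times, possibly marked, that do not accumulate in finite time. We compare her optimal stopping values with the public ones, for nonnegative $\F$-optional rewards that keep running after these times. First, for a single marked time, we compute the best constant in the prophet inequality between the two values. Second, for every $\F$, we prove that three properties are equivalent: the prophet inequality holds locally; no static long portfolio of American claims with finite public price pays her an infinite amount in finite time; and the nonnegative $\F$-martingales have a common supermartingale deflator in her filtration, restarted finitely often on bounded intervals. These properties force every $\F$-semimartingale to remain a semimartingale. If all $\F$-martingales are continuous and the enlargement is by one unmarked time or one initial variable, they are equivalent to a density hypothesis. Third, for continuous assets, any positive wealth $V$ produced from one unit by trading between two consecutive times can be matched, up to a logarithm, by stopping alone: static portfolios of price one approximate a payoff of at least $1+\log V_T$. If the times accumulate, the semimartingale property can be lost even though the prophet constant is arbitrarily close to one.
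\end{abstract}

\section{Introduction}
Let $(\Omega,\cF,P)$ be a complete probability space, equipped with a filtration $\F=(\cF_t)_{t\ge0}$ that satisfies the usual conditions and describes the public information. An insider also observes a random time $\tau$, such as a default time, when it occurs. More generally, she may observe a sequence of marked random times tending to infinity. Her filtration is denoted by $\G$. A {\it reward} is a nonnegative $\F$-optional process $X$, and for $\mathbb H\in\{\F,\G\}$ its value is
\begin{equation}\label{value}
v^{\mathbb H}(X):=\sup\big\{E[X_\theta I_{\{\theta<\infty\}}]:\ \theta\text{ is an $\mathbb H$-stopping time}\big\}.
\end{equation}

Choulli and Alsheyab \cite{CA} set out to measure the impact of $\tau$ on optimal stopping. For rewards frozen at $\tau$, and when the conditional survival probability is positive, they reduce the problem under $\G$ to a problem under $\F$. This rests on the fact that, before $\tau$, every $\G$-stopping time agrees with an $\F$-stopping time. No such fact is available after $\tau$, and this is also where enlargement can destroy semimartingales. We let the reward run beyond $\tau$, and we measure the impact of $\tau$ through the {\it prophet inequality}
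\begin{equation}\label{prophet}
v^{\G}(X)\le c\,v^{\F}(X)\qquad\text{for every reward }X.
\end{equation}
The least such $c$ is denoted by $C\in[1,\infty]$. We address three questions.
\begin{enumerate}
\item What is $C$, in terms of quantities observable under $\F$?
\item For which random times does (\ref{prophet}) hold, at least after localization?
\item How much of what the insider can earn by dynamic trading can she earn by only choosing when to stop?
\end{enumerate}

Theorem \ref{ThConstant} answers the first question for one arbitrary marked time. Our main results, Theorems \ref{ThMain} and \ref{ThDensity}, answer the second. They show that {\it a bound on single stopping decisions controls stochastic integration}. For any $\F$, the local prophet inequality is equivalent to the existence of a universal deflator with locally finitely many restarts. It therefore implies hypothesis (H$'$), which says that every $\F$-semimartingale is a $\G$-semimartingale. In particular, if such an enlargement preserves the class (D), then it preserves semimartingales.

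When $\F$ is Brownian, the result has a simple financial meaning. If the insider has an arbitrage of the first kind, then she can buy American claims at time zero, for an arbitrarily small total public price, and collect an infinite amount with positive probability just by exercising them. Theorem \ref{ThLog} answers the third question for continuous assets by an explicit construction. Between two consecutive random times, stopping recovers the logarithm of any dynamic wealth, and in general it cannot do better.

The closest earlier result is that of Aksamit and Li \cite{AL}. In our notation it says that, for any enlargement, $C=1$ if and only if every $\F$-martingale is a $\G$-martingale. We treat the whole range $C<\infty$ and its local version. There the form of the enlargement matters, as Example \ref{ExAccumulate} shows. Comparisons with a prophet who knows the entire future are classical, see \cite{HK}. Optimal stopping by an insider is studied under Jacod's hypothesis in \cite{EI}, and through causal transport in \cite{ABZ}. In sequential statistics, a reward with $v^\F(X)\le1$ is an e-process for $P$. Choe and Ramdas \cite{CR} carry e-processes to arbitrary finer filtrations by nonlinear adjustments, and Balsubramani \cite{Bal} computes their worst inflation at one given random time in discrete time.

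Hypothesis (H$'$) and the absence of arbitrage of the first kind are usually derived either up to $\tau$, or from assumptions on $\tau$ such as a density hypothesis, see \cite{AFK,ACDJ,EJJ,Jac,Jeu,LR}. Imkeller and Perkowski \cite{IP} introduced universal supermartingale densities and related them to Jacod's condition. Passing from such a deflator to a local prophet inequality is easy. The converse is the main contribution of this paper, and to our knowledge it is new.

Three further sections follow. Section 2 fixes the notation and the model. Section 3 states and proves the results, and ends with examples that show their sharpness. Section 4 concludes, and an appendix contains the proofs of three technical lemmas.

\section{Notation and the enlargement setting}
We first collect the notation and two classical theorems, and then describe the enlarged filtration.

\subsection{General notation}
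Martingales are taken right-continuous with left limits (RCLL). We write $\varphi\is S$ for the stochastic integral, $L(S,\mathbb H)$ for the set of $\mathbb H$-predictable $S$-integrable processes, $\cE(N)$ for the stochastic exponential, $S^c$ for the continuous martingale part, and $V^*_t:=\sup_{s\le t}V_s$. The total mass of a measure $\mu$ is $|\mu|$. A process $X$ is of class-$(\mathbb H,\mathcal D)$ if its values at finite $\mathbb H$-stopping times form a uniformly integrable family. For the general theory of processes we refer to \cite{DM}. We use the following two results.
\begin{itemize}
\item[(M)] (Mertens, see \cite[Appendix I]{DM}.) Every bounded reward $X$ is dominated by a uniformly integrable $\F$-martingale $M$ with $E[M_0]=v^\F(X)$, namely the martingale part of its Snell envelope.
\item[(Y)] (Yan \cite{Yan}.) If a convex subset $\mathcal K$ of $L^1_+$ contains $0$ and is bounded in probability, then there is a random variable $0<\zeta\le1$ with $\sup_{\eta\in\mathcal K}E[\zeta\eta]<\infty$.
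\end{itemize}
A nonnegative $\F$-martingale satisfies $v^\F(M)=E[M_0]$. By (M) and monotone convergence, a bound $E[X_\theta I_\Gamma]\le c\,v^\F(X)$ holds for all rewards once it holds for all nonnegative uniformly integrable $\F$-martingales.

\subsection{The random times and the progressive enlargement of $\F$}
We are given random times $0=\tau_0\le\tau_1\le\tau_2\le\dots$ with values in $[0,\infty]$, and real random variables $\xi_1,\xi_2,\dots$, called marks. We put
\[
\cG^0_t:=\cF_t\vee\sigma\big(I_{\{\tau_i\le s\}},\ \xi_iI_{\{\tau_i\le s\}}:\ s\le t,\ i\ge1\big),\qquad \cG_t:=\bigcap_{s>t}\cG^0_s .
\]
Our only standing assumption, in force everywhere except in Example \ref{ExAccumulate}, is
\begin{equation}\label{NoAccumulation}
\tau_i\longrightarrow\infty\qquad P\text{-a.s.}
\end{equation}
When $\tau_2=\infty$ we speak of {\it one marked time} $(\tau,\xi):=(\tau_1,\xi_1)$. A constant mark gives the progressive enlargement of \cite{CA}, and $\tau=0$ gives the initial enlargement with $\xi$. As in \cite{CA}, we write $G_t:=P(\tau>t\,|\,\cF_t)$, and $D^{o,\F}$ is the $\F$-dual optional projection of $D:=I_{\Lb\tau,\infty\Lb}$. We do not assume that $G>0$.

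On $\{\tau_i<\infty\}$, let $Y_i:=(\tau_0,\tau_1,\xi_1,\dots,\tau_i,\xi_i)$. It takes values in $E_i:=\mathbb R_+\times(\mathbb R_+\times\mathbb R)^i$, and $\{Y_i\in B\}$ is understood as a subset of $\{\tau_i<\infty\}$. Let $u$ be the last time coordinate on $E_i$, so that $u(Y_i)=\tau_i$, and put
\[
\Delta^i_t:=\{\tau_i\le t<\tau_{i+1}\}\in\cG^0_t .
\]
The following fact is checked on the generators of $\cG_t^0$.
\begin{itemize}
\item[(T)] On $\Delta^i_t$, the $\cG^0_t$-measurable random variables are exactly those of the form $f(\omega,Y_i(\omega))$, with $f$ measurable for $\cF_t\otimes\cB(E_i)$. We abbreviate such a variable by $f(Y_i)$.
\end{itemize}

A random time $\theta$ is called {\it simple} if it takes finitely many values in $\mathbb Q_+\cup\{\infty\}$ and $\{\theta=t\}\in\cG^0_t$ for all finite $t$. For such $\theta$ and any uniformly integrable $\F$-martingale $M$, we have
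\begin{equation}\label{atheta}
E[M_\theta I_{\{\theta<\infty\}}]=E[M_\infty\,a(\theta)],\qquad\text{where}\quad a(\theta):=\sum_{t<\infty}P(\theta=t\,|\,\cF_t).
\end{equation}

\begin{lemma}\label{LemSimple}
The following assertions hold, with or without (\ref{NoAccumulation}).\\
{\rm(a)} If $a(\theta)\le\Xi$ a.s. for every simple $\theta$, then $v^\G(M)\le E[M_\infty\Xi]$ for every nonnegative uniformly integrable $\F$-martingale $M$.\\
{\rm(b)} $C=\sup\{\|a(\theta)\|_{L^\infty}:\theta\text{ simple}\}$.\\
{\rm(c)} $C<\infty$ if and only if every reward of class-$(\F,\mathcal D)$ is of class-$(\G,\mathcal D)$.
\end{lemma}

On each $E_i$ we fix an increasing sequence $(\cP_n)$ of finite Borel partitions that generates the Borel $\sigma$-field.

\begin{lemma}\label{LemEnvelope}
Let $(\kappa_t)$ be a countable family of finite random measures on $E_i$, measurable for a $\sigma$-field $\mathcal H$. For each $\omega$ there is a least measure $\bigvee_t\kappa_t$, possibly infinite, that is greater than or equal to every $\kappa_t$. For every Borel set $A$,
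\begin{equation}\label{envelope}
\Big(\bigvee_t\kappa_t\Big)(A)=\sup\sum_{B\in\cP_n}\kappa_{t_B}(A\cap B),
\end{equation}
where the supremum runs over the countably many choices of $n$ and of the indices $(t_B)_{B\in\cP_n}$. In particular, this random measure is $\mathcal H$-measurable.
\end{lemma}

We call $\bigvee_t\kappa_t$ the {\it envelope} of the family. Both lemmas are proved in the appendix.

\section{The optimal stopping problem beyond the random horizon}
Subsection 3.1 computes the constant $C$. Subsection 3.2 characterizes the local prophet inequality, and Subsection 3.3 draws the consequences for stochastic calculus. Subsection 3.4 compares stopping with trading, and Subsection 3.5 gives the examples.

\subsection{The best constant in the prophet inequality}
For one marked time we write $Y:=Y_1$ and consider the conditional laws
\begin{equation}\label{kappa}
\kappa_t(dy):=P(Y\in dy,\ \tau\le t\,|\,\cF_t).
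\end{equation}

\begin{theorem}\label{ThConstant}
Suppose that $\G$ is the enlargement of $\F$ with one marked time, and put
\[
\pi:=\bigvee_{t\in\mathbb Q_+}\kappa_t,\qquad \Pi:=\sup_{r\in\mathbb Q_+}\big(G_r+\pi(u\le r)\big).
\]
Then $C=\|\Pi\|_{L^\infty}$. Moreover, $v^\G(M)\le E[M_\infty\Pi]$ for every nonnegative uniformly integrable $\F$-martingale $M$.
\end{theorem}

\begin{remark}
The analysis of \cite{CA} revolves around the martingale $m=G+D^{o,\F}$, which satisfies $E[M_{\sigma\wedge\tau}]=E[M_\infty m_\sigma]$ for $M$ as above and finite $\F$-stopping times $\sigma$. The theorem says that the right to stop after $\tau$ replaces $D^{o,\F}$ by the envelope $\pi$. The mass of an envelope of conditional laws also appears in information theory, where its logarithm is the maximal leakage of a channel \cite{IWK}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ThConstant}]
By Lemma \ref{LemSimple}, it is enough to show that $a(\theta)\le\Pi$ for all simple $\theta$, and that $\Pi$ is the supremum of countably many variables $a(\theta)$.

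{\bf Part 1.} Let $\theta$ be simple, with finite values $t_1<\dots<t_n$. By (T), there are $\Gamma_k\in\cF_{t_k}$ and $A_k\in\cF_{t_k}\otimes\cB(E_1)$, with $A_k\subset\{u\le t_k\}$, such that
\[
\{\theta=t_k<\tau\}=\Gamma_k\cap\{t_k<\tau\},\qquad \{\theta=t_k\ge\tau\}=\{(\omega,Y)\in A_k\}.
\]
The $\F$-stopping time $\sigma:=\inf\{t_k:\omega\in\Gamma_k\}$ satisfies $\{\theta=t_k<\tau\}=\{\sigma=t_k<\tau\}$ for every $k$. Hence $\sigma\ge\tau$ on $\{\theta\ge\tau\}$. We may therefore replace $A_k$ by
\[
A_k':=\Big(A_k\setminus\bigcup_{l<k}A_l\Big)\cap\{u\le\sigma\wedge t_k\}\ \in\ \cF_{t_k}\otimes\cB(E_1).
\]
The sections $A'_k(\omega)$ are disjoint subsets of $\{u\le\sigma(\omega)\}$. Thus
\[
a(\theta)=G_\sigma I_{\{\sigma<\infty\}}+\sum_k\kappa_{t_k}(A_k'(\omega))\le G_\sigma I_{\{\sigma<\infty\}}+\pi(u\le\sigma)\le\Pi .
\]

{\bf Part 2.} Fix $r\in\mathbb Q_+$, an integer $n$ and nonnegative rationals $(t_B)_{B\in\cP_n}$, and put $A:=\{u\le r\}$. Let $\theta:=r$ on $\{\tau>r\}$, let $\theta:=t_B$ on $\{Y\in A\cap B,\ \tau\le t_B\}$, and let $\theta:=\infty$ elsewhere. This time is simple, and $a(\theta)=G_r+\sum_B\kappa_{t_B}(A\cap B)$. By (\ref{envelope}), the supremum of these variables is $\Pi$.
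\end{proof}

\subsection{Characterization of the local prophet inequality}
We regard $P$ as the public pricing measure, so that $v^\F(X)$ is the public price of the American claim $X$.

\begin{definition}
A {\it static portfolio} is a finite or countable family $(X^j,\theta_j)$ of rewards and $\G$-stopping times. Its {\it price} is $\sum_jv^\F(X^j)$, and its {\it proceeds} by time $T$ are $\sum_jX^j_{\theta_j}I_{\{\theta_j\le T\}}$.
\end{definition}

All claims are bought at time zero without private information. There is no short position, no borrowing and no reinvestment. For a random variable $0<\zeta\le1$, we define the finite $\cF_t$-measurable random measure $\kappa_t^{i,\zeta}$ on $E_i$ by
\[
\kappa^{i,\zeta}_t(B):=E\big[\zeta I_{\{Y_i\in B\}}I_{\Delta^i_t}\,\big|\,\cF_t\big].
\]
Up to the factor $E[\zeta|\cF_t]$, this is a conditional law under a probability equivalent to $P$.

\begin{theorem}\label{ThMain}
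Suppose (\ref{NoAccumulation}) holds. Then the following assertions are equivalent.\\
{\rm(a)} Every static portfolio with finite price has a.s. finite proceeds by every finite time.\\
{\rm(b)} There are $\G$-stopping times $T_n\uparrow\infty$ and finite constants $c_n$ such that
\[
E[X_\theta I_{\{\theta<T_n\}}]\le c_n\,v^\F(X)
\]
for every $n$, every reward $X$ and every $\G$-stopping time $\theta$.\\
{\rm(c)} For all integers $i\ge0$ and $T\ge1$, there is $0<\zeta\le1$ such that the envelope of $(\kappa^{i,\zeta}_t)_{t\in\mathbb Q\cap[0,T]}$ has a.s. finite mass.\\
{\rm(d)} There are finite $\G$-stopping times $0=R_0<R_1<\dots$ tending to infinity, and an RCLL $\G$-adapted process $U$ with $U>0$ and $U_->0$, such that
\begin{equation}\label{deflator}
E\big[U_{\theta'}M_{\theta'}I_{\{\theta'<R_{k+1}\}}\,\big|\,\cG_\theta\big]\le U_\theta M_\theta I_{\{\theta<R_{k+1}\}}
\end{equation}
for every $k$, every nonnegative $\F$-martingale $M$ and all $\G$-stopping times $R_k\le\theta\le\theta'$.
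\end{theorem}

We call the $R_k$ the {\it restarts} of the deflator $U$. If $C<\infty$, then (b) holds. The heart of the theorem is the next proposition. Under a density hypothesis one deflates by the reciprocal of the conditional density, see \cite{IP}. Here the conditional laws may be mutually singular, so we use their densities with respect to their own running envelope.

\begin{proposition}\label{PropCore}
Suppose the condition in Theorem \ref{ThMain}(c) holds for a pair $(i,T)$, and put $J:=\Lb\tau_i,\tau_{i+1}\Lb\,\cap\,\Lb T-1,T\Lb$. Then there are $\G$-stopping times $\rho_0\le\rho_1\le\dots$ and an RCLL $\G$-adapted process $U$, vanishing outside $J$, with the following properties. The sequence $(\rho_k)$ is a.s. eventually constant and $J=\bigcup_k\Lb\rho_k,\rho_{k+1}\Lb$. Almost every path of $U$ has a positive lower bound on $J$. Finally, (\ref{deflator}) holds with $(\rho_k)$ in place of $(R_k)$.
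\end{proposition}

\begin{proof}
The proof has four parts. Throughout it, $\mathbb D:=\mathbb Q\cap[0,T]$, the letters $s,t,t'$ denote points of $\mathbb D$, and
\[
Y:=Y_i,\qquad \Delta_t:=\Delta^i_t,\qquad \kappa_t:=\kappa^{i,\zeta}_t,\qquad \pi_t:=\bigvee_{s\le t}\kappa_s .
\]

{\bf Part 1.} We reduce to the case $|\pi_T|\le1$. Replace $\zeta$ by $\zeta(1+|\pi_T|)^{-2}$. As $|\pi_t|$ is $\cF_t$-measurable and nondecreasing, the new measures satisfy $\kappa'_t\le(1+|\pi_t|)^{-2}\pi_t$. Given $t_1<\dots<t_n$, and with $\pi_{t_0}:=0$, each $\kappa'_{t_l}$ is therefore at most
\[
\sum_{k=1}^n(1+|\pi_{t_k}|)^{-2}(\pi_{t_k}-\pi_{t_{k-1}}).
\]
This measure has mass at most $\int_0^\infty(1+x)^{-2}dx=1$. By (\ref{envelope}), the new envelope has mass at most one. From now on $|\pi_T|\le1$, and $Q$ denotes the finite measure $\zeta\,dP$, which is equivalent to $P$.

{\bf Part 2.} We construct the deflator at rational times. For $s\le t$, choose densities
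\[
r_t:=\frac{d\kappa_t}{d\pi_t},\qquad \varepsilon_{s,t}:=\frac{d\pi_s}{d\pi_t},\qquad \varepsilon_{t,t}:=1,
\]
that are $[0,1]$-valued and $\cF_t\otimes\cB(E_i)$-measurable. They are obtained as limits of ratios along $(\cP_n)$. For every nonnegative $\cF_t\otimes\cB(E_i)$-measurable $f$, we have $E_Q[f(Y)I_{\Delta_t}]=E[\int f\,d\kappa_t]$. So a jointly measurable relation that holds $\kappa_t$-a.e. holds at $Y$, a.s. on $\Delta_t$. In particular $r_t(Y)>0$ a.s. on $\Delta_t$. Put
\[
Z_t:=\frac1{r_t(Y)},\quad e_{s,t}:=\varepsilon_{s,t}(Y)\quad\text{on }\Delta_t,\qquad\qquad Z_t:=0,\quad e_{s,t}:=1\quad\text{outside }\Delta_t .
\]
These variables are $\cG^0_t$-measurable, $Z_t\ge1$ on $\Delta_t$, and
\begin{equation}\label{Zformula}
E_Q[Z_tf(Y)]=E\Big[\int fI_{\{r_t>0\}}\,d\pi_t\Big].
\end{equation}
The measure $\pi_s$ is carried by $\{u\le s\}$. Together with the chain rule for densities, this gives, for $s\le t\le t'$,
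\begin{equation}\label{cocycle}
e_{s,t}=0\ \text{ on }\Delta_t\setminus\Delta_s,\qquad e_{s,t'}=e_{s,t}\,e_{t,t'}\ \text{ on }\Delta_{t'}.
\end{equation}
(On $\Delta_{t'}\setminus\Delta_t$, both sides of the second identity vanish.)

Let $M$ be a nonnegative $\F$-martingale, let $s\le t$, and let $f\ge0$ be $\cF_s\otimes\cB(E_i)$-measurable. The product $e_{s,t}Z_t$ vanishes outside $\Delta_s$, and $r_s(Y)>0$ on $\Delta_s$. Using (\ref{Zformula}) at $t$ and then at $s$, we get
\begin{align*}
E_Q[f(Y)e_{s,t}Z_tM_t]&\le E\Big[M_t\int fI_{\{r_s>0\}}\varepsilon_{s,t}\,d\pi_t\Big]=E\Big[M_t\int fI_{\{r_s>0\}}\,d\pi_s\Big]\\
&=E\Big[M_s\int fI_{\{r_s>0\}}\,d\pi_s\Big]=E_Q[f(Y)Z_sM_s].
\end{align*}
By (T), this means that $E_Q[e_{s,t}Z_tM_t\,|\,\cG^0_s]\le Z_sM_s$. In view of (\ref{cocycle}), for each $s$,
\begin{equation}\label{super}
(e_{s,t}Z_tM_t)_{t\ge s}\quad\text{is a nonnegative $Q$-supermartingale for }(\cG^0_t)_{t\in\mathbb D}.
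\end{equation}
Formula (\ref{Zformula}) also yields
\begin{equation}\label{defect}
E_Q[Z_t]\le E|\pi_t|,\qquad E_Q[1-e_{s,t}]\le E_Q[Z_t(1-e_{s,t})]\le E\big[|\pi_t|-|\pi_s|\big].
\end{equation}

{\bf Part 3.} We study the paths of $Z$ and $e$. Take $0=t_0<\dots<t_n$ in $\mathbb D$, and $\cG^0_{t_{k-1}}$-measurable variables $h_k$ with values in $\{0,1\}$. By (\ref{super}) with $M=1$, and by (\ref{defect}),
\[
E_Q\Big[Z_0+\sum_kh_k(Z_{t_k}-Z_{t_{k-1}})\Big]\le E_Q\Big[Z_0+\sum_kZ_{t_k}(1-e_{t_{k-1},t_k})\Big]\le1 .
\]
The usual choices of $(h_k)$ give $Q(\max_kZ_{t_k}\ge b)\le1/b$, and show that the $Q$-integral of the number of upcrossings of $[a,b]\subset\mathbb R_+$ is at most $(1+a)/(b-a)$. Hence a.s. $Z$ is bounded and has one-sided limits along $\mathbb D$ everywhere. The process $(Z_{x+})_{0\le x<T}$ is thus $\G$-adapted and RCLL, has a left limit at $T$, and is at least $1$ on $J$.

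Next, put
\[
H_t:=\sup\Big\{\sum_{k=1}^n(1-e_{t_{k-1},t_k}):\ 0=t_0<\dots<t_n=t\text{ in }\mathbb D\Big\}.
\]
We have $1-e_{s,t'}\le(1-e_{s,t})+(1-e_{t,t'})$, by (\ref{cocycle}) on $\Delta_{t'}$ and trivially elsewhere. So the sums increase under refinement, and (\ref{defect}) gives $E_Q[H_T]\le1$ by monotone convergence. The process $H$ is adapted to $(\cG^0_t)$, and $1-e_{s,t}\le H_t-H_s$. Comparing both terms with $e_{s\wedge s',t\vee t'}$ and using (\ref{cocycle}), we find
\[
|e_{s,t}-e_{s',t'}|\le|H_s-H_{s'}|+|H_t-H_{t'}|\qquad\text{for $s\le t$ and $s'\le t'$ in }\mathbb D\cap J(\omega).
\]
Consequently, for real $x\le x'$ in $J(\omega)$, the limit $\bar e_{x,x'}$ of $e_{s,t}$ exists as $s$ and $t$ decrease strictly to $x$ and $x'$ with $s\le t$. For $x\le x'\le x''$ in $J(\omega)$, it satisfies
\begin{equation}\label{ebar}
\bar e_{x,x''}=\bar e_{x,x'}\,\bar e_{x',x''},\qquad 0\le1-\bar e_{x,x'}\le H_{x'+}-H_{x+}.
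\end{equation}
In particular, $\bar e_{x,x'}$ is nonincreasing and right-continuous in $x'$.

{\bf Part 4.} We pass to stopping times and define $U$. Let $\theta\le\theta'$ be $\G$-stopping times, and let $\Gamma\in\cG_\theta$ with $\Gamma\subset\{\theta\in J\}$. Put $\theta_n:=\big((\lfloor2^n\theta\rfloor+1)2^{-n}\big)\wedge T$, and define $\theta_n'$ in the same way. Then $\Gamma\cap\{\theta_n=s\}\in\cG^0_s$. Optional sampling in (\ref{super}) on each of these sets gives, for $\delta>0$,
\[
E_Q\Big[I_\Gamma\,\frac{e_{\theta_n,\theta'_n}Z_{\theta_n'}M_{\theta'_n}}{\delta+Z_{\theta_n}M_{\theta_n}}\Big]\le Q(\Gamma).
\]
We apply Fatou's lemma, use that $\Gamma$ is arbitrary, and let $\delta\downarrow0$. This gives
\begin{equation}\label{superbar}
E_Q\big[\bar e_{\theta,\theta'}Z_{\theta'+}M_{\theta'}I_{\{\theta'\in J\}}\,\big|\,\cG_\theta\big]\le Z_{\theta+}M_\theta\qquad\text{on }\{\theta\in J\}.
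\end{equation}
Set $H_{x+}:=H_T$ for $x\ge T$, and define
\[
\rho_\infty:=\tau_{i+1}\wedge T,\quad \rho_0:=(\tau_i\vee(T-1))\wedge\rho_\infty,\quad \rho_{k+1}:=\inf\{x>\rho_k:H_{x+}-H_{\rho_k+}\ge\tfrac12\}\wedge\rho_\infty .
\]
Since $H_T<\infty$, we have $\rho_k=\rho_\infty$ eventually. The martingale $\zeta_x:=E[\zeta|\cG_x]$ has paths bounded away from zero. Put
\[
U_x:=\zeta_x\,\bar e_{\rho_k,x}\,Z_{x+}\quad\text{for }\rho_k\le x<\rho_{k+1},\qquad U:=0\quad\text{outside }J.
\]
This process is $\G$-adapted and RCLL, and $U_x\ge\zeta_x/2$ on $J$ by (\ref{ebar}). Finally, multiply (\ref{superbar}) by $\bar e_{\rho_k,\theta}I_{\{\rho_k\le\theta<\rho_{k+1}\}}$. Then (\ref{ebar}) and the Bayes formula give (\ref{deflator}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
{\bf Part 1: (a)$\Rightarrow$(c).} Fix $i$ and $T$. Let $\mathcal K$ be the set of proceeds by time $T$ of finite static portfolios that consist of bounded martingales and have price at most one. It is a convex subset of $L^1_+$ containing $0$.

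Suppose that $\mathcal K$ is not bounded in probability. Then there are $\delta>0$ and $\eta_n\in\mathcal K$ with $P(\eta_n>4^n)\ge\delta$. The sum $\sum_n2^{-n}\eta_n$ is the proceeds of a static portfolio with finite price, and it is infinite with probability at least $\delta$. This contradicts (a). Hence (Y) provides $0<\zeta\le1$ with $c:=\sup_{\eta\in\mathcal K}E[\zeta\eta]<\infty$.

Fix $n$ and rationals $(t_B)_{B\in\cP_n}$ in $[0,T]$. Let $\theta:=t_B$ on $\{Y_i\in B\}\cap\Delta^i_{t_B}$, and $\theta:=\infty$ elsewhere. This time is simple. For $\Gamma\in\cF_T$ and $M_t:=P(\Gamma|\cF_t)$, we get
\[
E\Big[I_\Gamma\sum_B\kappa^{i,\zeta}_{t_B}(B)\Big]=E[\zeta M_\theta I_{\{\theta\le T\}}]\le c\,P(\Gamma).
\]
Thus $\sum_B\kappa^{i,\zeta}_{t_B}(B)\le c$ a.s. By (\ref{envelope}), the envelope has mass at most $c$.

{\bf Part 2: (c)$\Rightarrow$(d).} Apply Proposition \ref{PropCore} to every pair $(i,T)$. By (\ref{NoAccumulation}), the nonempty intervals $\Lb\rho_l,\rho_{l+1}\Lb$ so obtained partition the time axis, and a.s. only finitely many of them meet a bounded set. Their left endpoints form a locally finite optional set, whose successive points $0=R_0<R_1<\dots$ are finite $\G$-stopping times tending to infinity. Let $U$ be the sum of the corresponding processes. It is RCLL and adapted, with $U>0$ and $U_->0$.

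The event that $R_k$ is the left endpoint of a given nonempty interval $\Lb\rho_l,\rho_{l+1}\Lb$ belongs to $\cG_{R_k}$, and on it $R_{k+1}=\rho_{l+1}$. On this event, (\ref{deflator}) follows from the proposition applied to $\theta\vee\rho_l$ and $\theta'\vee\rho_l$. Countably many such events cover $\Omega$ up to a null set.

{\bf Part 3: (d)$\Rightarrow$(b).} Let $K^k$ be the $\F$-dual optional projection of $I_{\Lb R_k,\infty\Lb}$, with $K^k_{0-}:=0$. The increasing process $K:=\sum_k2^{-k}K^k$ is integrable, so the $\F$-stopping times $\sigma_n:=\inf\{t:K_t>n\}$ increase to infinity. So do the $\G$-stopping times
\[
T_n:=R_n\wedge\sigma_n\wedge\inf\{t:U_t\notin[1/n,n]\}.
\]
Let $M$ be a nonnegative uniformly integrable $\F$-martingale and $\theta$ a $\G$-stopping time. Applying (\ref{deflator}) to $R_k$ and $\theta\vee R_k$ on the event $\{R_k<T_n\}$, we obtain
\begin{align*}
E[M_\theta I_{\{R_k\le\theta<R_{k+1}\wedge T_n\}}]&\le n\,E[U_{R_k}M_{R_k}I_{\{R_k<T_n\}}]\le n^2E[M_{R_k}I_{\{R_k<\sigma_n\}}]\\
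&=n^2E[M_\infty K^k_{\sigma_n-}]\le2^kn^3E[M_0].
\end{align*}
Summing over $k<n$ and using (M), we get (b) with $c_n=2^nn^3$.

{\bf Part 4: (b)$\Rightarrow$(a).} The expectation of the proceeds by time $T$, restricted to $\{T<T_n\}$, is at most $c_n$ times the price. These events increase to a set of probability one.
\end{proof}

\subsection{Semimartingales, deflators and the density hypothesis}
For the two classical enlargements, we define a random measure $\nu$ on $E_1$ as follows. If $\G$ is the enlargement with one unmarked time, we identify $Y$ with $\tau$ and put $\nu(dt):=dD^{o,\F}_t$. If $\G$ is the initial enlargement with $\xi$, we identify $Y$ with $\xi$ and put $\nu(dy):=P(\xi\in dy\,|\,\cF_0)$. With $\kappa_t$ as in (\ref{kappa}), the {\it density hypothesis} is
\begin{equation}\label{density}
\kappa_t\ll\nu\quad P\text{-a.s., for every }t\ge0 .
\end{equation}
In the initial case with trivial $\cF_0$, this is Jacod's condition \cite{Jac}. In the progressive case it is a density hypothesis with a random reference measure, of the kind considered in \cite{LR}.

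\begin{theorem}\label{ThDensity}
Suppose (\ref{NoAccumulation}) holds, let {\rm(a)} be as in Theorem \ref{ThMain}, and consider the following property.\\
{\rm(e)} There is a continuous $\G$-local martingale $N$, null at zero, such that $\cE(N)L$ is a $\G$-local martingale for every continuous $\F$-local martingale $L$ null at zero.\\
Then the following assertions hold.\\
{\rm(i)} For any $\F$, property {\rm(a)} implies hypothesis {\rm(H$'$)} and property {\rm(e)}. In particular, both hold if every reward of class-$(\F,\mathcal D)$ is of class-$(\G,\mathcal D)$.\\
{\rm(ii)} If all $\F$-martingales are continuous, then {\rm(a)} and {\rm(e)} are equivalent. For the two classical enlargements, they are then also equivalent to (\ref{density}).\\
{\rm(iii)} If $\F$ is generated by a $d$-dimensional Brownian motion $W$, then {\rm(a)} holds if and only if $W-\int_0^\cdot\alpha_sds$ is a $\G$-Brownian motion for some $\G$-predictable $\alpha$ with $\int_0^t|\alpha_s|^2ds<\infty$ a.s. for all $t$.
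\end{theorem}

\begin{remark}
1) For a continuous $\F$-local martingale $S$, property (e) makes $\cE(N)(1+\varphi\is S)$ a supermartingale whenever $1+\varphi\is S\ge0$. This excludes arbitrage of the first kind for the insider. In the Brownian case, the condition in (iii) is known to be equivalent to the absence of such arbitrage in the asset $W$, see \cite{Kar}. So static and dynamic arbitrage exist together in that case.

2) Suppose that all $\F$-martingales are continuous. Let $\tau$ be a finite honest time that avoids $\F$-stopping times, such as the last zero of Brownian motion before time one. Then $D^{o,\F}$ is continuous, while $\kappa_t$ restricted to $[0,t)$ is carried by one point. Hence (\ref{density}) fails, and some static portfolio of finite price has infinite proceeds with positive probability. For dynamic arbitrage at honest times, see \cite{FJS}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ThDensity}]
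{\bf Part 1.} We prove (i). Take $(R_k)$ and $U$ from Theorem \ref{ThMain}(d). By localization and Fatou's lemma, (\ref{deflator}) extends to nonnegative $\F$-local martingales $M$ with integrable $M_0$. For such $M$, put
\[
U^k:=UI_{\Lb R_k,R_{k+1}\Lb},\qquad \Lambda^k(M):=U^kM-U_{R_k}M_{R_k}I_{\Lb R_k,\infty\Lb}.
\]
Apply (\ref{deflator}) to $s\vee R_k$ and $t\vee R_k$. It shows that $\Lambda^k(M)I_{\{U_{R_k}M_{R_k}\le n\}}$ is a $\G$-supermartingale for each $n$. So $\Lambda^k(M)$ is a local supermartingale, and the locally finite sum $UM=\sum_kU^kM$ is a $\G$-semimartingale. Taking $M=1$, we see that $U$ is a semimartingale. So is $1/U$, because $U>0$ and $U_->0$. Hence $M$ is a $\G$-semimartingale. Every $\F$-local martingale null at zero is locally a difference of nonnegative martingales, and (H$'$) follows.

Put $N:=U_-^{-1}\is U^c$. Let $L$ be a continuous $\F$-local martingale null at zero, and let $A^L$ be its finite variation part under $\G$. Let $-A^k$ be the predictable finite variation part of $\Lambda^k(1)$. The continuous martingale part of $\Lambda^k(1)$ is $U^k_-\is N$, where $U^k_-=U_-I_{\Rb R_k,R_{k+1}\Rb}$. For an integer $a$ and $M:=\cE(aL)$, integration by parts gives
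\[
\Lambda^k(M)=M\is\Lambda^k(1)+aMU^k_-\is\big(L+\langle N,L\rangle\big).
\]
The predictable finite variation part of this local supermartingale is nonincreasing. Since $M>0$, this means that
\[
a\,U^k_-\,d\big(A^L+\langle N,L\rangle\big)\le dA^k\qquad\text{for every }a\in\mathbb Z .
\]
Letting $a\to\pm\infty$, we find that $A^L+\langle N,L\rangle$ is constant on each $\Rb R_k,R_{k+1}\Rb$, and hence vanishes. Thus $L+\langle N,L\rangle$ is a $\G$-local martingale. By integration by parts, so is $\cE(N)L$. The last claim in (i) follows from Lemma \ref{LemSimple}(c), because $C<\infty$ implies Theorem \ref{ThMain}(b).

{\bf Part 2.} We prove (ii). If (e) holds and $U:=\cE(N)$, then $UM$ is a nonnegative $\G$-local martingale for every nonnegative $\F$-martingale $M$. So (d) holds with $R_k=k$, and (a) and (e) are equivalent.

In both classical cases $\nu$ is a.s. finite. For a Borel set $B\subset\{u\le t\}$, the variable $\nu(B)$ is $\cF_t$-measurable, and
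\begin{equation}\label{nu}
E[M_\tau I_{\{Y\in B\}}]=E[M_t\,\nu(B)]\qquad\text{for every bounded $\F$-martingale }M.
\end{equation}
Suppose (e) holds. Let $\Gamma\in\cF_t$ and $M_s:=P(\Gamma|\cF_s)$. Optional sampling for $UM$, followed by (\ref{nu}), gives
\[
E\big[I_\Gamma I_{\{Y\in B\}}U_t/U_\tau\big]\le E[M_\tau I_{\{Y\in B\}}]=E[I_\Gamma\,\nu(B)].
\]
This inequality between finite measures extends from rectangles to $\cF_t\otimes\cB(\{u\le t\})$. As $U_t/U_\tau>0$, the measure $P(d\omega)\kappa_t(\omega,dy)$ is absolutely continuous with respect to $P(d\omega)\nu(\omega,dy)$ on this $\sigma$-field. Its density $p$ satisfies $\kappa_t=p\,\nu$ on $\{u\le t\}$, a.s., and (\ref{density}) follows.

Conversely, suppose (\ref{density}) holds. We check Theorem \ref{ThMain}(c), where only $i=1$ needs an argument. Let $p$ be an $\cF_T\otimes\cB(E_1)$-measurable density of $\kappa_T$ with respect to $\nu$ on $\{u\le T\}$. Put $\zeta:=1/(1+p(Y))$ on $\{\tau\le T\}$, and $\zeta:=1$ elsewhere. For $t\le T$ and $B\subset\{u\le t\}$,
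\[
\kappa^{1,\zeta}_t(B)=E\Big[\int_B\frac p{1+p}\,d\nu\,\Big|\,\cF_t\Big]\le\nu(B).
\]
So the envelope is at most $\nu$, and it is finite.

{\bf Part 3.} We prove (iii). Under (a), Part 1 and L\'evy's theorem show that $\widetilde W:=W+\langle N,W\rangle$ is a $\G$-Brownian motion. The Kunita--Watanabe projection of $N$ on $\widetilde W$ has the form $-\alpha\is\widetilde W$, and this $\alpha$ has the required properties.

Conversely, given $\alpha$, put $\widetilde W:=W-\int_0^\cdot\alpha_sds$ and $N:=-\alpha\is\widetilde W$. Every $\F$-local martingale null at zero is of the form $L=h\is W$, with $\int_0^t|h_s|^2ds<\infty$. Approximating $h$ by elementary integrands, in $L^2([0,t],ds)$ in probability, we get $L=h\is\widetilde W+\int_0^\cdot h_s^{\top}\alpha_sds$. Thus $L+\langle N,L\rangle$ is a $\G$-local martingale. Hence (e) holds, and (a) follows from (ii).
\end{proof}

\subsection{Static portfolios versus dynamic trading}
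We now turn a given trading strategy into a static portfolio. The insider splits one unit of cash into bets on when various public funds reach their maximum. She then sells each bet at the date it assigns to the fund that her information singles out. The computation draws on the fact, due to Nikeghbali and Yor \cite{NY}, that $\log V^*$ is the dual projection of the time of the maximum of a continuous nonnegative local martingale $V$ that starts at one and vanishes at infinity.

\begin{theorem}\label{ThLog}
Let $S$ be a continuous $d$-dimensional $\F$-local martingale that is a $\G$-semimartingale. Let $T\in(0,\infty)$, and let $V:=1+\varphi\is S>0$ with $\varphi\in L(S,\G)$. Then the following assertions hold.\\
{\rm(i)} Suppose $\varphi$ vanishes outside $\Rb\tau_i,\tau_{i+1}\Rb$ for some $i$. Then there is a sequence of finite static portfolios of price one whose proceeds by time $T$ converge in probability to
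\[
\Phi(V):=\frac{V_T}{V_T^*}+\log V^*_T\ \ge\ 1+\log V_T .
\]
Each of these portfolios consists of nonnegative $\F$-martingales whose sum is identically one.\\
{\rm(ii)} If $\tau_{n+1}=\infty$ and $C<\infty$, then $E[\log V_T]\le(n+1)(C-1)$.
\end{theorem}

By Theorem \ref{ThDensity}, $S$ is automatically a $\G$-semimartingale when $C<\infty$. Thus (ii) is a quantitative form of the theorem of Aksamit and Li for finitely many marked times. We need an approximation lemma, which is proved in the appendix.

\begin{lemma}\label{LemApprox}
In the setting of Theorem \ref{ThLog}(i), $V$ is a limit, uniformly on $[0,T]$ in probability, of processes $V'$ of the following form. There is a finite Borel partition $\cP$ of $\{u<T\}\subset E_i$. For each $B\in\cP$ there are $s_B\in[0,T]$, with $u\le s_B$ on $B$, and a continuous nonnegative $\F$-local martingale $V^B$ equal to one on $[0,s_B]$. Finally, $V'_t=V^B_{t\wedge\tau_{i+1}}$ on $\{Y_i\in B\}$, and $V'=1$ on $\{\tau_i\ge T\}$.
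\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThLog}]
{\bf Part 1.} This part takes place under $\F$. Let $L$ be a continuous nonnegative $\F$-local martingale with $L_0=1$, and put $g:=L/L^*$. For $t\le T$, we have
\begin{equation}\label{Doob}
E\big[I_{\{L^*_t=L^*_T\}}(1-g_T)\,\big|\,\cF_t\big]=1-g_t .
\end{equation}
Indeed, let $\sigma:=\inf\{s\ge t:L_s>L^*_t\}\wedge T$. Then $(1-L_{s\wedge\sigma}/L_t^*)_{s\ge t}$ is a bounded martingale whose terminal value is the variable inside the expectation.

Put $t_k:=kT/n$ for $0\le k\le n$, and $t_{n+1}:=T$. Define nonnegative weights by
\[
w_k:=I_{\{L^*_{t_{k-1}}<L^*_{t_k}=L^*_T\}}(1-g_T)\quad(1\le k\le n),\qquad w_{n+1}:=1-\sum_{k=1}^nw_k .
\]
By (\ref{Doob}) at $t=0$, the variable $I_{\{L_0^*=L_T^*\}}(1-g_T)$ vanishes a.s. So $\sum_{k\le l}w_k=I_{\{L^*_{t_l}=L^*_T\}}(1-g_T)$ for $0\le l\le n$. Using (\ref{Doob}) again, we get
\begin{equation}\label{sumw}
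\sum_{k=1}^{n+1}E[w_k|\cF_{t_k\wedge t_l}]=g_{t_l}+\sum_{k=1}^lI_{\{L^*_{t_{k-1}}<L^*_{t_k}\}}(1-g_{t_k}).
\end{equation}
Let $\sigma_k:=\inf\{t\ge t_{k-1}:L_t>L^*_{t_{k-1}}\}\wedge t_k$ and $\chi^n:=\sum_{k=1}^nI_{\Rb\sigma_k,t_k\Rb}$. The $k$-th indicator in (\ref{sumw}) is that of $\{\sigma_k<t_k\}$, and on this event $g_{\sigma_k}=1$. Moreover $L^*_{\sigma_k}=L^*_{t_{k-1}}$ always, and $dg=dL/L^*-d\log L^*$. Therefore
\begin{equation}\label{sumw2}
\sum_{k=1}^{n+1}E[w_k|\cF_{t_k\wedge t_l}]=g_{t_l}+\log L^*_{t_l}-\Big(\frac{\chi^n}{L^*}\is L\Big)_{t_l}.
\end{equation}
If $g_t<1$, then $L^*$ is constant near $t$, so $\chi^n_t=0$ for large $n$. By the occupation times formula, the measure $d\langle g\rangle=(L^*)^{-2}d\langle L\rangle$ does not charge $\{g=1\}$. Hence the stochastic integral in (\ref{sumw2}) tends to zero, uniformly on $[0,T]$ in probability.

{\bf Part 2.} We prove (i). The stated inequality is $x\ge1+\log x$ with $x=V_T/V_T^*$. The functional $\Phi$ is continuous under uniform convergence, so it is enough to approximate $\Phi(V')$ for $V'$ as in Lemma \ref{LemApprox}.

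Let $w^B_k$ be the weights of Part 1 for $L=V^B$. They vanish when $t_k<s_B$. For each family $\mathbf k=(k_B)_{B\in\cP}$ in $\{1,\dots,n+1\}$ such that $t_{k_B}\ge s_B$ for all $B$, put
\[
M^{\mathbf k}_t:=E\Big[\prod_{B\in\cP}w^B_{k_B}\,\Big|\,\cF_t\Big].
\]
These nonnegative martingales add up to one. On $\{Y_i\in B\}$, let $\lambda$ be the first grid point that is at least $(s_B\vee\tau_{i+1})\wedge T$, and put $\theta_{\mathbf k}:=t_{k_B}\wedge\lambda$. On $\{\tau_i\ge T\}$, put $\theta_{\mathbf k}:=T$. This is a $\G$-stopping time, because $\theta_{\mathbf k}\ge s_B$ on $\{Y_i\in B\}$ and this event belongs to $\cG_{s_B}$.

On $\{\tau_i\ge T\}$, the proceeds of the portfolio $(M^{\mathbf k},\theta_{\mathbf k})$ equal $1=\Phi(V')$. On $\{Y_i\in B,\ \lambda=t_l\}$, we first sum over the coordinates of $\mathbf k$ other than $k_B$, and obtain
\[
\sum_{\mathbf k}M^{\mathbf k}_{\theta_{\mathbf k}}=\sum_{k=1}^{n+1}E[w^B_k|\cF_{t_k\wedge t_l}].
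\]
As $n\to\infty$, the time $\lambda$ tends to $(s_B\vee\tau_{i+1})\wedge T$. Since $V^B=1$ on $[0,s_B]$, (\ref{sumw2}) shows that the proceeds converge in probability to $\Phi(V')$.

{\bf Part 3.} We prove (ii). We have $V=\prod_{i=0}^nV^{(i)}$, where each $V^{(i)}_t:=V_{t\wedge\tau_{i+1}}/V_{t\wedge\tau_i}$ satisfies the assumptions of (i). The expected proceeds of a static portfolio of price one are at most $C$. By Fatou's lemma, $1+E[\log V^{(i)}_T]\le E[\Phi(V^{(i)})]\le C$. It remains to sum over $i$.
\end{proof}

\subsection{Sharpness of the results}
\begin{example}[The logarithm cannot be improved]
Let $\F$ be generated by a real Brownian motion $W$, let $\tau=0$, and let $\xi$ encode the signs of $W_k-W_{k-1}$ for $1\le k\le n$. Put $p_t(y):=P(\xi=y\,|\,\cF_t)$. By holding the right component of $S:=(p(y))_y$, the insider obtains $V=2^np(\xi)$. For $T=n$, this gives $V_T=2^n$ and $\Phi(V)=1+n\log2$.

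Let $q_k$ be the maximum, over $[k-1,k]$, of the conditional probability of the $k$-th sign that does not occur. There are $2^{n-k}$ sequences $y$ that first differ from $\xi$ at place $k$, and for each of them $\sup_tp_t(y)=2^{k-n}q_k$. Hence $\Pi=1+\sum_{k\le n}q_k$. The $q_k$ are independent, and optional stopping gives $P(q_k>x)=(1-x)/x$ for $1/2\le x<1$. Thus $C=n+1$ and $E[\Pi]=1+n\log2$.

By Theorem \ref{ThConstant}, a portfolio of martingales adding up to one has expected proceeds at most $E[\Pi]=\Phi(V)$. So Theorem \ref{ThLog}(i) is exact in this example. Even an arbitrary static portfolio of price one has expected proceeds at most $1+\log_2V_T$.
\end{example}

\begin{example}[With jumps, the restarts are needed]
Let $\xi$ be uniform on $[0,1]$ and let $\tau=0$. Up to null sets, let $\cF_t$ be trivial for $t<1$ and equal to $\sigma(\xi)$ for $t\ge1$. The envelope is Lebesgue measure plus $\delta_\xi$. So $C=2$, although (\ref{density}) fails. Suppose $U\ge0$ makes $UM$ a $\G$-supermartingale for every nonnegative $\F$-martingale $M$. Since $\G$ is constant, the choice $M_t=P(\xi\in B|\cF_t)$ gives $U_1I_{\{\xi\in B\}}\le U_0P(\xi\in B)$ for every dyadic interval $B$. Hence $U_1=0$.
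\end{example}

\begin{example}[Assumption (\ref{NoAccumulation}) cannot be dropped]\label{ExAccumulate}
Let $\F$ be generated by a real Brownian motion $W$. Put $s_k:=k/(k+1)$, and let $\epsilon_k$ be the sign of $W_{s_k}-W_{s_{k-1}}$. Let $(b_k)$ be independent signs with mean $\delta\in(0,1)$, independent of $W$. Take $\tau_k:=s_{k-1}$ and $\xi_k:=b_k\epsilon_k$. We claim that
\[
C\le c:=\frac{1+\delta}{1-\delta},\qquad\text{while $W$ is not a $\G$-semimartingale.}
\]
For $s_{k-1}\le t<s_k$, we have $\cG^0_t=\cF_t\vee\sigma(\xi_1,\dots,\xi_k)$ and
\[
P(\xi_1=y_1,\dots,\xi_k=y_k\,|\,\cF_\infty)=\prod_{j\le k}\frac{1+\delta y_j\epsilon_j}2 .
\]
Conditioning on $\cF_t$ instead only replaces $\epsilon_k$ by $E[\epsilon_k|\cF_t]$. Hence $P(\Gamma|\cF_t)\le c\,P(\Gamma|\cF_\infty)$ for $\Gamma\in\cG^0_t$. For $t\ge1$ we have $\cG^0_t=\cF_t\vee\sigma(b_1,b_2,\dots)$, and these two conditional probabilities are equal. So $a(\theta)\le c$ for every simple $\theta$, and Lemma \ref{LemSimple} gives $C\le c$.

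On the other hand, the elementary $\G$-predictable processes $\sum_{k\le n}\xi_kI_{(s_{k-1},s_k]}$ are bounded by one and supported in $[0,1]$. Their integrals with respect to $W$ are $\sum_{k\le n}b_k|W_{s_k}-W_{s_{k-1}}|$. These have variance at most one, and mean $\delta\sqrt{2/\pi}\sum_{k\le n}(k(k+1))^{-1/2}$, which tends to infinity. They are not bounded in probability, so $W$ is not a $\G$-semimartingale.
\end{example}

\section{Conclusion}
For marked random times that do not accumulate in finite time, bounds on optimal stopping values have strong consequences for stochastic calculus. The local prophet inequality is equivalent to the absence of static arbitrage and to the existence of a universal deflator with restarts, and it implies hypothesis (H$'$). No assumption is made on the dependence between the times and $\F$.

The density hypothesis is usually introduced as a convenient sufficient condition for working after a default, as in \cite{EJJ,LR}. When all public martingales are continuous, Theorem \ref{ThDensity} shows that its form (\ref{density}) is forced in the two classical enlargements. Without it, American claims cannot all be sold to the insider at their public prices.

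Two questions remain open. We have a closed formula for $C$ only for one marked time, and the replication in Theorem \ref{ThLog} is proved only for continuous assets.

\appendix
\section{Proofs of Lemmas \ref{LemSimple}, \ref{LemEnvelope} and \ref{LemApprox}}
\begin{proof}[Proof of Lemma \ref{LemSimple}]
(a) For a $\G$-stopping time $\theta$, put $\theta_n:=(\lfloor2^n\theta\rfloor+1)2^{-n}$ on $\{\theta<n\}$, and $\theta_n:=\infty$ elsewhere. These times are simple, because $\{\theta<t\}\in\cG^0_t$. Also $M_{\theta_n}I_{\{\theta_n<\infty\}}\to M_\theta I_{\{\theta<\infty\}}$. The claim follows from (\ref{atheta}) and Fatou's lemma.

(b) By (a) and (M), $C$ is at most the supremum. Conversely, let $\Gamma\in\cF_\infty$ have positive probability and put $M_t:=P(\Gamma|\cF_t)$. Then (\ref{atheta}) gives $E[I_\Gamma a(\theta)]\le C\,P(\Gamma)$. Hence $a(\theta)\le C$ a.s.

(c) By Fatou's lemma along $\theta\wedge n$, the supremum in (\ref{value}) may be restricted to finite stopping times. So a reward $X$ is of class-$(\mathbb H,\mathcal D)$ if and only if $v^{\mathbb H}(XI_{\{X>n\}})\to0$. If $C<\infty$, this property passes from $\F$ to $\G$. If $C=\infty$, then (b) provides simple times $\theta_n$ such that $\Gamma_n:=\{a(\theta_n)\ge4^n\}$ has positive probability. The martingale closed by $\sum_n2^{-n}I_{\Gamma_n}/P(\Gamma_n)$ is of class-$(\F,\mathcal D)$. By (\ref{atheta}) its value under $\G$ is infinite, so it is not of class-$(\G,\mathcal D)$.
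\end{proof}

\begin{proof}[Proof of Lemma \ref{LemEnvelope}]
Fix $\omega$, and choose a probability $\mu$ with respect to which each $\kappa_t$ has a density $f_t$. Then $(\sup_tf_t)\,d\mu$ is the least measure above all the $\kappa_t$. Its value at $A$ is at least each sum in (\ref{envelope}). For a finite set $F$ of indices, martingale convergence in $L^1(\mu)$ gives
\[
\sum_{B\in\cP_n}\max_{t\in F}\kappa_t(A\cap B)=\int\max_{t\in F}E_\mu[f_tI_A\,|\,\sigma(\cP_n)]\,d\mu\longrightarrow\int_A\max_{t\in F}f_t\,d\mu .
\]
Letting $F$ increase to the whole index set proves (\ref{envelope}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemApprox}]
On $\Omega\times(0,\infty)$, the $\G$-predictable $\sigma$-field is generated by the sets $\Gamma\times(s,\infty)$ with $\Gamma\in\cG^0_s$. On $\{\tau_i<\infty,\ s<\tau_{i+1}\}$, such a $\Gamma$ agrees with a set in $\cF_s\vee\sigma(Y_i)$. It follows that
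\[
\varphi_t=\psi(\omega,t,Y_i)\,I_{\{\tau_i<t\le\tau_{i+1}\}},
\]
where $\psi$ is measurable for the product of the $\F$-predictable $\sigma$-field and $\cB(E_i)$. All limits below are uniform on $[0,T]$ in probability, and come from the dominated convergence theorem for stochastic integrals under $\G$.

By truncation, we may assume that $\psi$ is bounded. By the monotone class theorem, we may then assume that $\psi=\sum_{B\in\cP}I_B(y)h^B$ on $\{u<T\}$, where $\cP$ is a finite Borel partition and each $h^B$ is a bounded elementary $\F$-predictable process.

Let $s_n(y)$ be the first multiple of $2^{-n}T$ that is at least $u(y)$. On $\{u(y)<t\}$, the functions $\psi I_{\{t>s_n(y)\}}$ converge boundedly to $\psi$. After refining $\cP$, we may thus assume that $h^B=0$ on $[0,s_B]$, for some $s_B\le T$ with $u\le s_B$ on $B$.

Finally, let $V^B$ be $1+h^B\is S$ stopped at its first zero. Since $\inf_{t\le T}V_t>0$, this stopping alters the approximating processes only on events whose probability tends to zero.
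\end{proof}

\begin{thebibliography}{99}
\bibitem{ABZ} B. Acciaio, J. Backhoff-Veraguas and A. Zalashko, Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. {\it Stochastic Process. Appl.} 130 (2020).
\bibitem{AFK} B. Acciaio, C. Fontana and C. Kardaras, Arbitrage of the first kind and filtration enlargements in semimartingale financial models. {\it Stochastic Process. Appl.} 126 (2016).
\bibitem{ACDJ} A. Aksamit, T. Choulli, J. Deng and M. Jeanblanc, No-arbitrage up to random horizon for quasi-left-continuous models. {\it Finance Stoch.} 21 (2017).
\bibitem{AL} A. Aksamit and L. Li, Projections, pseudo-stopping times and the immersion property. {\it S\'eminaire de Probabilit\'es XLVIII}, Springer (2016); arXiv:1409.0298.
\bibitem{Bal} A. Balsubramani, Information on trajectories: martingales and random times. arXiv:2608.20337 (2026).
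\bibitem{CR} Y. J. Choe and A. Ramdas, Combining evidence across filtrations. {\it J. R. Stat. Soc. Ser. B} 88 (2026).
\bibitem{CA} T. Choulli and S. Alsheyab, The optimal stopping problem under a random horizon. {\it Mathematics} 12 (2024), 1273; arXiv:2301.09836.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, {\it Probabilities and Potential B}. North-Holland (1982).
\bibitem{EJJ} N. El Karoui, M. Jeanblanc and Y. Jiao, What happens after a default: the conditional density approach. {\it Stochastic Process. Appl.} 120 (2010).
\bibitem{EI} N. Esmaeeli and P. Imkeller, American options with asymmetric information and reflected BSDE. {\it Bernoulli} 24 (2018).
\bibitem{FJS} C. Fontana, M. Jeanblanc and S. Song, On arbitrages arising with honest times. {\it Finance Stoch.} 18 (2014).
\bibitem{HK} T. P. Hill and R. P. Kertz, Stop rule inequalities for uniformly bounded sequences of random variables. {\it Trans. Amer. Math. Soc.} 278 (1983).
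\bibitem{IP} P. Imkeller and N. Perkowski, The existence of dominating local martingale measures. {\it Finance Stoch.} 19 (2015).
\bibitem{IWK} I. Issa, A. B. Wagner and S. Kamath, An operational approach to information leakage. {\it IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{Jac} J. Jacod, Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. In {\it Lecture Notes in Math.} 1118, Springer (1985).
\bibitem{Jeu} T. Jeulin, {\it Semi-martingales et grossissement d'une filtration}. Lecture Notes in Math. 833, Springer (1980).
\bibitem{Kar} C. Kardaras, Finitely additive probabilities and the fundamental theorem of asset pricing. In {\it Contemporary Quantitative Finance}, Springer (2010).
\bibitem{LR} L. Li and M. Rutkowski, Progressive enlargements of filtrations with pseudo-honest times. {\it Ann. Appl. Probab.} 24 (2014).
\bibitem{NY} A. Nikeghbali and M. Yor, Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. {\it Illinois J. Math.} 50 (2006).
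\bibitem{Yan} J.-A. Yan, Caract\'erisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. {\it S\'eminaire de Probabilit\'es XIV}, Lecture Notes in Math. 784, Springer (1980).
\end{thebibliography}
\end{document}
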